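\documentclass[aps,pra,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LS}{\mathcal{L}_S}
\newcommand{\bx}{\boldsymbol{x}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Optimal Loss Barrier for Quantum Classification with Amplitude Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How well a quantum classifier can be trained depends on how its data are encoded. Under amplitude encoding, the mean states of different classes are often close. Wang, Wang, Qi and Wu derived from this a loss barrier: for $K$ classes at trace distance $\epsilon$ and $M$ samples, the cross-entropy is at least $\ln[K-4(K-1)\epsilon]$, except with probability $8e^{-M\epsilon^2/8K}$. In this work we determine the height of the barrier, the confidence with which it holds, and the amount by which training can lower it. The exact height is $B(2\epsilon)$, where $B(z)=\ln[1+(K-1)e^{-z}]$. A fixed circuit falls below $B(2\epsilon+t)$ with probability $\exp[-\Omega(M\max\{t^2,t/K\})]$. Training adds $O(\sqrt{r\min\{K,q\}/M})$ to the argument of $B$, where $q$ is the number of measured qubits and $r$ is an effective dimension of the data. Both orders are attained. In particular, the earlier bound fails for trained circuits: on $n$ qubits, the barrier appears in the worst case only after $\Theta(2^n\min\{K,n\})$ samples. For binary tasks on $n$ qubits, the largest expected gain from training is $\Theta(\min\{1,\sqrt{2^n/M},4^n/M\})$.
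\end{abstract}

\maketitle

\section{Introduction}

A quantum machine learning model for classical data begins by encoding each feature vector into a quantum state. No later circuit can recover information lost at this step. Deep angle encodings drive the mean encoded state towards the maximally mixed state~\cite{li}, and quantum kernels can concentrate exponentially in the number of qubits~\cite{thanasilp}.

Wang, Wang, Qi and Wu~\cite{wwqw} identified a similar limitation of amplitude encoding. They showed that the mean encoded states of different classes nearly coincide for several natural distributions and image datasets. Their main theorem turns this into a \emph{loss barrier}. It states that if the mean states of $K$ classes are within trace distance $\epsilon$, then the cross-entropy on a balanced set of $M$ samples satisfies
\begin{equation}\label{eq:old}
\LS\geqslant\ln[K-4(K-1)\epsilon]\quad\text{with probability at least }1-8e^{-M\epsilon^2/8K},
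\end{equation}
for every parameterized quantum circuit (PQC) and every optimizer. This result has since been used to explain random-label experiments~\cite{wangwu} and to motivate multiclass architectures~\cite{tree}.

The closest results in other settings concern the linear loss, that is, the error probability of a single measurement. Its training value is bounded by trace distances between \emph{empirical} class means, for two classes~\cite{banchi,hur} and for several~\cite{an}. Banchi, Pereira and Pirandola~\cite{banchi} bounded its generalization error by a R\'enyi information, with a sample requirement that grows linearly in $K$. Bounds in terms of the number of trainable gates~\cite{caro} apply to small circuits, whereas large circuits can memorize random labels~\cite{gilfuster}. These results do not determine the best form of Eq.~\eqref{eq:old}.

In this work, we prove a loss barrier with the exact height and with error terms of optimal order. For a fixed circuit, it strictly strengthens Eq.~\eqref{eq:old}. The bound is higher, the hypothesis is weaker, and $\epsilon^2$ in the exponent improves to $\epsilon$. For a trained circuit, we show that Eq.~\eqref{eq:old} is false in general, and we find the term that must be added. This term depends on $K$ only through $\min\{K,q\}$, where $q$ is the number of measured qubits. Lastly, for two classes we determine the worst-case gain from training, up to absolute constants, at every sample size and every number $n\geqslant2$ of qubits.

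Section~\ref{II} fixes the model. Section~\ref{III} states and discusses the results, and Sec.~\ref{IV} concludes. All proofs are in the appendices.

\section{Preliminary and Framework}\label{II}

\subsection{Amplitude encoding}

A nonzero feature $\bx\in\mathbb{R}^{2^n}$ is encoded as the $n$-qubit pure state $\rho(\bx)=\bx\bx^\top/\|\bx\|_2^2$. Our lower bounds on the loss use only the purity of $\rho(\bx)$, so they hold for every pure-state encoding. All of our matching examples are amplitude encodings of real features.

\subsection{Quantum classifier}

Let $K\geqslant2$. Fix observables $H_1,\dots,H_K$ on $q\geqslant1$ qubits, with eigenvalues in $[-1,1]$. A classifier is a quantum channel $\Lambda$ from $n$ qubits to $q$ qubits, and its outputs are
\[
h_k(\bx)=\Tr[H_k\Lambda(\rho(\bx))].
\]
The model of Ref.~\cite{wwqw} is the case in which $\Lambda$ applies a PQC $U(\boldsymbol\theta)$ and discards the qubits on which no $H_k$ acts. In that case $q\leqslant n$. General channels also cover ancillas, noise and mid-circuit measurements. We write
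\[
\kappa=\min\{K,q\}.
\]

\subsection{Learning framework}

A \emph{task} consists of feature distributions $\mathcal D_1,\dots,\mathcal D_K$. The training set $S=\{(\bx^{(m)},y_m)\}_{m=1}^M$ has $M/K$ samples with each label, and the features $\bx^{(m)}\sim\mathcal D_{y_m}$ are independent. The training loss and its minimum are
\[
\LS(\Lambda)=\frac1M\sum_{m=1}^M\ln\sum_{j=1}^Ke^{h_j(\bx^{(m)})-h_{y_m}(\bx^{(m)})},\qquad \LS^*=\min_\Lambda\LS(\Lambda).
\]
A lower bound on $\LS^*$ applies to all circuits and optimizers at once.

Let $\rho_k=\E_{\bx\sim\mathcal D_k}[\rho(\bx)]$ and $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The \emph{effective dimension} of the task is
\[
r=\big(\Tr\sqrt{\bar\rho}\,\big)^2,\qquad\bar\rho=\frac1K\sum_k\rho_k.
\]
It satisfies $1\leqslant r\leqslant2^n$, and it is the quantity used in Ref.~\cite{banchi}, specialized to pure states. We express our results through the function
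\[
B(z)=\ln\big[1+(K-1)e^{-z}\big].
\]
It is convex, decreasing and $1$-Lipschitz, and $B(0)=\ln K$ is the loss of a uniform guess.

\section{Main Results}\label{III}

We state the barrier in Subsec.~\ref{sub:barrier} and its optimality in Subsec.~\ref{sub:opt}. Subsections~\ref{sub:threshold} and~\ref{sub:binary} treat the worst case at a given number of qubits.

\subsection{Loss barrier}\label{sub:barrier}

\begin{theorem}\label{thm:main}
Suppose that $\frac{1}{K(K-1)}\sum_{k\ne l}T(\rho_k,\rho_l)\leqslant\epsilon$, and let $t>0$.

(a) Every channel $\Lambda$ chosen independently of $S$ satisfies $\E\LS(\Lambda)\geqslant B(2\epsilon)$ and
\[
\Pr\big[\LS(\Lambda)<B(2\epsilon+t)\big]\leqslant\exp\Big(-M\max\Big\{\frac{t^2}{8},\frac{t}{16K}\Big\}\Big).
\]

(b) Let $\Delta=18\sqrt{\kappa r/M}$. Then $\E\LS^*\geqslant B(2\epsilon+\Delta)$ and
\[
\Pr\big[\LS^*<B(2\epsilon+\Delta+t)\big]\leqslant\exp\Big(-M\max\Big\{\frac{t^2}{8},\frac{t}{80K}\Big\}\Big).
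\]
\end{theorem}

To compare part (a) with Eq.~\eqref{eq:old}, take $t=2\epsilon$. Since $e^{-4\epsilon}>1-4\epsilon$, the level $B(4\epsilon)$ exceeds the one in Eq.~\eqref{eq:old}. The failure probability is at most
\[
\min\{e^{-M\epsilon^2/2},\,e^{-M\epsilon/8K}\}.
\]
For example, let $K=2$, $M=4000$ and $\epsilon=0.023$, the scale reported for EuroSAT in Ref.~\cite{wwqw}. Then Eq.~\eqref{eq:old} is vacuous, while our failure probability is below $0.004$. Part (a) also applies to the test loss of any trained classifier.

The proof is in Appendix~\ref{app:main}. It bounds the loss of each sample by $B$ of a margin, a use of Jensen's inequality familiar from work on neural collapse~\cite{lu,graf}. The curvature of $B$ penalizes fluctuations of the margins, which produces the exponent $t/K$. For trained circuits we exploit this penalty by offset symmetrization~\cite{liang,kanade}.

Treating the classes one at a time, as in Ref.~\cite{banchi}, would give $\Delta=O(\sqrt{Kr/M})$. To replace $K$ by $q$, we use the fact that one channel must serve all classes.

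\begin{lemma}\label{lem:channel}
Let $X_1,\dots,X_M$ be Hermitian operators on the input space. Let $O_1,\dots,O_M$ be Hermitian operators on $q$ qubits with $\|O_m\|_\infty\leqslant1$. For independent uniform signs $\xi_m$,
\[
\E\sup_\Lambda\sum_m\xi_m\Tr[O_m\Lambda(X_m)]\leqslant4\sqrt{q\ln2}\;\Tr\Big(\sum_mX_m^2\Big)^{1/2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. Entropy arguments on Choi states have been used before to obtain dimension-dependent regret bounds for channels~\cite{bansal,raza,sarkar}. We use a Choi state weighted according to the data, which removes the input dimension from the bound.

\subsection{Optimality of the barrier}\label{sub:opt}

We consider $\epsilon\leqslant1/4$, which covers the whole range in which the level in Eq.~\eqref{eq:old} is positive.

\begin{theorem}\label{thm:opt}
Let $0\leqslant\epsilon\leqslant1/4$ and $q\geqslant\log_2K+2$. Each of the following statements holds for some observables on $q$ qubits and some task with $T(\rho_k,\rho_l)\leqslant\epsilon$ for all $k,l$.

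(a) A fixed circuit has $\LS=B(2\epsilon)$ on every training set.

(b) Given $0<t<1/8$, a fixed circuit satisfies
\[
\liminf_{M\to\infty}\frac1M\ln\Pr[\LS<B(2\epsilon+t)]\geqslant-16\max\{t^2,t/K\}.
\]

(c) Given $M$ and $r_0\geqslant5(1+\epsilon K)$, the task has $r\leqslant r_0$ and
\[
\E\LS^*\leqslant B\Big(2\epsilon+\tfrac1{5000}\min\big\{1,\sqrt{\kappa r_0/M}\big\}\Big).
\]
For $\epsilon=0$, part (c) holds for all $q\geqslant2$.
\end{theorem}

Thus the height in Theorem~\ref{thm:main} is exact. The exponent and the term $\Delta$ are optimal up to constants that depend on none of the parameters. The proof, in Appendix~\ref{app:opt}, uses only unitary circuits on the $n$ data qubits, so the examples lie within the model of Ref.~\cite{wwqw}.

\subsection{Sample size at which the barrier appears}\label{sub:threshold}

Since $r\leqslant2^n$, Theorem~\ref{thm:main} gives a barrier for trained circuits once $M\gg2^n\kappa$. This many samples are necessary, even with single-qubit Pauli observables and no ancillas.

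\begin{theorem}\label{thm:threshold}
Let $2\leqslant q\leqslant n$ and $M\leqslant2^{n-10}\kappa$. There are an $n$-qubit task with $\mathcal D_1=\dots=\mathcal D_K$ and observables $H_k\in\{Z_1,\dots,Z_q\}$ with the following property. With probability at least $1-e^{-M/12800}$, some $n$-qubit unitary attains
\[
\LS\leqslant\ln[1+0.9(K-1)].
\]
\end{theorem}

The proof is in Appendix~\ref{app:opt}. For $q=n$, the worst-case threshold is therefore $\Theta(2^n\min\{K,n\})$.

Theorem~\ref{thm:threshold} shows that Eq.~\eqref{eq:old} does not hold for trained circuits. Take a universal PQC, $K=q=2$, $\epsilon=0.01$ and $M=2^{n-9}$. As $n\to\infty$, Eq.~\eqref{eq:old} would give $\LS\geqslant\ln1.96$ with probability tending to one. In fact the optimum is at most $\ln1.9$ with probability tending to one.

The gap lies in Lemma~1 of Ref.~\cite{wwqw}, which asserts dimension-free convergence of the empirical mean state. Its proof applies Hoeffding's inequality to a fixed test operator and then maximizes over that operator. However, a mean of $M$ pure states has rank at most $M$, so its trace distance from $I/2^n$ is at least $1-M/2^n$. The Rademacher bound $1/\sqrt M$ stated in Ref.~\cite{wangwu} cannot fill the gap for arbitrary circuits either: a permutation can give $2^{n-1}$ distinct basis states any prescribed values of $Z_1$. For circuits independent of $S$, Eq.~\eqref{eq:old} is true and follows from Theorem~\ref{thm:main}(a).

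\subsection{Binary classification scenario}\label{sub:binary}

In Theorem~\ref{thm:opt}(c), the number of qubits may grow with $M$. For two classes, the case simulated in Ref.~\cite{wwqw}, we can also fix $n$ and cover all sample sizes.

\begin{theorem}\label{thm:binary}
Let $K=2$, $n\geqslant2$ and $0\leqslant\epsilon\leqslant1/4$. Let $\Gamma$ be the supremum of $B(2\epsilon)-\E\LS^*$ over all $q$, all observables, and all $n$-qubit tasks with $T(\rho_1,\rho_2)\leqslant\epsilon$. For every even $M$,
\[
10^{-5}\,\psi\leqslant\Gamma\leqslant81\,\psi,\qquad\text{where }\ \psi=\min\Big\{1,\sqrt{\frac{2^n}{M}},\frac{4^n}{M}\Big\}.
\]
The lower bound needs only one ancilla, measured with $H_1=-H_2=Z$.
\end{theorem}

The proof is in Appendix~\ref{app:binary}. There are three regimes. The gain from training is constant up to $M\approx2^n$, decays as $M^{-1/2}$ up to $M\approx8^n$, and decays as $M^{-1}$ afterwards. For $\epsilon=0$ and $M\geqslant2^n$, the worst case is attained, up to constants, by features with independent $\pm1$ entries. These satisfy the assumptions of Proposition~2 of Ref.~\cite{wwqw}.

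\section{Conclusion}\label{IV}

We have shown that the loss barrier has height $\ln[1+(K-1)e^{-2\epsilon}]$. We have also found the optimal orders of its confidence exponent and of the correction caused by training. A training loss well below the barrier is therefore compatible with identical class distributions until the sample size reaches order $2^n\min\{K,q\}$. We have not determined the exact height when $q<\log_2K+2$ and $\epsilon>0$, or the analogue of Theorem~\ref{thm:binary} with the optimal dependence on $K$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout, $\xi_m$ are independent uniform signs and $\rho^{(m)}=\rho(\bx^{(m)})$. We use three published inequalities.

\emph{Bounded differences}~\cite{blm}. Let $V$ be a function of $M$ independent variables that changes by at most $4/M$ when one variable changes. Then $\Pr[V>\E V+t]\leqslant e^{-Mt^2/8}$.

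\emph{Self-bounding functions}~\cite[Theorem 6.12]{blm}. Let $f\geqslant0$ be a function of independent variables, and let $f_m$ not depend on the $m$-th variable. If $0\leqslant f-f_m\leqslant1$ and $\sum_m(f-f_m)\leqslant f$, then $\E e^{sf}\leqslant\exp[(e^s-1)\E f]$.

\emph{Contraction}~\cite{meir}. Let $g,x_1,\dots,x_M$ be bounded real functions on an index set, and let $\varphi$ be $L$-Lipschitz on their range. Then $\E\sup[g+\sum_m\xi_m\varphi(x_m)]\leqslant\E\sup[g+L\sum_m\xi_mx_m]$.

We also use two lemmas, proved in Appendix~\ref{app:lemmas}. The first is a form of Maurey's convex infimum-convolution inequality~\cite{maurey}.

\begin{lemma}\label{lem:maurey}
For bounded real functions $g,x_1,\dots,x_M$ on an index set,
\[
\E\exp\sup\Big[g+\sum_m(\xi_mx_m-x_m^2)\Big]\leqslant\exp\E\sup\Big[g+\sum_m\xi_mx_m\Big].
\]
\end{lemma}

\begin{lemma}\label{lem:f}
The function $f(S)=\Tr(\sum_m\rho^{(m)})^{1/2}$ satisfies $\E f\leqslant\sqrt{Mr}$. For $s\geqslant0$, it also satisfies $\E e^{sf}\leqslant\exp[(e^s-1)\sqrt{Mr}]$.
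\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: margins.} Put $A_k=H_k-\frac1{K-1}\sum_{j\ne k}H_j$, so that $\|A_k\|_\infty\leqslant2$. Define
\[
z_m=\Tr[A_{y_m}\Lambda(\rho^{(m)})]\in[-2,2],\qquad\bar z=\frac1M\sum_mz_m.
\]
Convexity of the exponential gives $\sum_{j\ne y_m}e^{h_j-h_{y_m}}\geqslant(K-1)e^{-z_m}$ at the $m$-th sample. Hence
\begin{equation}\label{eq:jensen}
\LS(\Lambda)\geqslant\frac1M\sum_mB(z_m)\geqslant B(\bar z)\geqslant B(2).
\end{equation}
For fixed $\Lambda$, exchanging the two class indices in the negative terms gives
\begin{equation}\label{eq:mean}
\E\bar z=\frac1{K(K-1)}\sum_{k\ne l}\Tr[H_k\Lambda(\rho_k-\rho_l)]\leqslant2\epsilon,
\end{equation}
since channels contract the trace norm.

\emph{Step 2: curvature.} Let $u(z)=-B'(z)=(K-1)/(K-1+e^z)$ and $b=1/(16K)$. For $\gamma\in[0,2]$ and $z\in[-2,2]$,
\[
\frac{B''(z)}{u(\gamma)}\geqslant\frac{B''(z)}{u(0)}=\frac{Ke^z}{(K-1+e^z)^2}\geqslant\frac{e^{-|z|}}{K}\geqslant2b.
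\]
Put $Y_m=z_m-\gamma\in[-4,2]$. Taylor's theorem and Eq.~\eqref{eq:jensen} give
\begin{equation}\label{eq:curv}
B(\gamma)-\LS(\Lambda)\leqslant\frac{u(\gamma)}M\sum_m(Y_m-bY_m^2).
\end{equation}
For $\gamma>2$ the event $\LS<B(\gamma)$ is empty, so we may assume $\gamma\leqslant2$ in both tail bounds.

\emph{Step 3: a fixed channel.} Equations~\eqref{eq:jensen} and~\eqref{eq:mean} give $\E\LS\geqslant B(2\epsilon)$. Let $\gamma=2\epsilon+t$, and suppose that $\LS<B(\gamma)$. Then $\bar z>\E\bar z+t$, which has probability at most $e^{-Mt^2/8}$. By Eq.~\eqref{eq:curv}, we also have $\sum_m(Y_m-bY_m^2)>0$. Since $e^{x-x^2}\leqslant1+x$ for $|x|\leqslant1/2$, this has probability at most
\[
\prod_m\E e^{bY_m-b^2Y_m^2}\leqslant\prod_m(1+b\,\E Y_m)\leqslant e^{-bMt}.
\]
This proves (a).

\emph{Step 4: all channels, exponent $t^2$.} We claim that, for every $S$,
\begin{equation}\label{eq:rad}
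\E_\xi\sup_\Lambda\sum_m\xi_mz_m\leqslant7\sqrt\kappa\,f(S).
\end{equation}
Lemma~\ref{lem:channel}, with $X_m=\rho^{(m)}=X_m^2$ and $O_m=A_{y_m}/2$, bounds the left side by $8\sqrt{q\ln2}\,f\leqslant7\sqrt q\,f$. By H\"older's inequality and two uses of the concavity of $X\mapsto\Tr\sqrt X$, the left side is also at most
\[
2\sum_k\E_\xi\Big\|\sum_{m:y_m=k}\xi_m\rho^{(m)}\Big\|_1\leqslant2\sum_k\Tr\Big(\sum_{m:y_m=k}\rho^{(m)}\Big)^{1/2}\leqslant2\sqrt K\,f.
\]
This proves the claim.

Let $V=\sup_\Lambda(\bar z-\E\bar z)$, so that $\LS^*\geqslant B(2\epsilon+V)$. The usual symmetrization, Eq.~\eqref{eq:rad} and Lemma~\ref{lem:f} give $\E V\leqslant14\sqrt{\kappa r/M}\leqslant\Delta$. Jensen's inequality now gives $\E\LS^*\geqslant B(2\epsilon+\Delta)$. Bounded differences, applied to $V$, gives the tail $e^{-Mt^2/8}$.

\emph{Step 5: all channels, exponent $t/K$.} For any $\gamma\in[0,2]$, put $F_m=Y_m-\frac b2Y_m^2$. Because $b\leqslant1/32$, $F_m$ is a $\frac98$-Lipschitz function of $z_m$, and $|F_m|\leqslant\frac{17}{16}|Y_m|$. Define
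\[
W=\sup_\Lambda\sum_m(Y_m-bY_m^2-\E Y_m)=\sup_\Lambda\sum_m\Big[F_m-\E F_m-\frac b2(Y_m^2+\E Y_m^2)\Big].
\]
Let primes refer to an independent copy of $S$. For every convex increasing function $\Phi$,
\begin{align}
\E\Phi(W)&\leqslant\E\Phi\Big(\sup_\Lambda\sum_m\Big[\xi_m(F_m-F_m')-\frac b2(Y_m^2+Y_m'^2)\Big]\Big)\nonumber\\
&\leqslant\E\Phi\Big(\sup_\Lambda\sum_m[2\xi_mF_m-bY_m^2]\Big).\label{eq:sym}
\end{align}
The first line uses Jensen's inequality and the exchangeability of each sample with its copy. The second splits the supremum into two identically distributed parts and uses convexity.

Take $\lambda=b/5$, so that $(2\lambda F_m)^2\leqslant\lambda bY_m^2$. Apply Eq.~\eqref{eq:sym}, then Lemma~\ref{lem:maurey} with $x_m=2\lambda F_m$, and then contraction and Eq.~\eqref{eq:rad}. This yields
\[
\E e^{\lambda W}\leqslant\E_S\exp\Big(2\lambda\,\E_\xi\sup_\Lambda\sum_m\xi_mF_m\Big)\leqslant\E_S\,e^{16\lambda\sqrt\kappa f(S)}.
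\]
Here $s=16\lambda\sqrt\kappa=\sqrt\kappa/(5K)<1/7$, so $e^s-1\leqslant9s/8$. Lemma~\ref{lem:f} therefore gives $\E e^{\lambda W}\leqslant e^{\lambda M\Delta}$.

Finally, choose $\gamma=2\epsilon+\Delta+t$. If $\LS^*<B(\gamma)$, then Eqs.~\eqref{eq:mean} and~\eqref{eq:curv} imply $W>M(\Delta+t)$. By Markov's inequality, this has probability at most $e^{-\lambda Mt}=e^{-Mt/(80K)}$.
\end{proof}

\section{Proofs of the lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:channel}]
Let $R=(\sum_mX_m^2)^{1/2}$. Every $X_m$ vanishes on the kernel of $R$, so we may restrict to its support and assume that $R$ is invertible. Put
\[
P=R+\sum_mX_mR^{-1}X_m,\qquad w=\Tr P=2\Tr R.
\]
Since $P\geqslant R$, we have $\sum_mX_mP^{-1}X_m\leqslant\sum_mX_mR^{-1}X_m\leqslant P$. Hence the operators $\tilde X_m=P^{-1/2}X_mP^{-1/2}$ satisfy $\sum_m\tilde X_m^2\leqslant I$. It follows that the operators $Q_m=O_m\otimes\tilde X_m^\top$ satisfy $\sum_mQ_m^2\leqslant I$.

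Consider the unit vector $\ket\phi=w^{-1/2}\sum_iP^{1/2}\ket i\otimes\ket i$ and the state $\omega=(\Lambda\otimes\mathrm{id})(\ket\phi\bra\phi)$. Then
\begin{equation}\label{eq:choi}
w\Tr[Q_m\omega]=\Tr[O_m\Lambda(P^{1/2}\tilde X_mP^{1/2})]=\Tr[O_m\Lambda(X_m)].
\end{equation}
The second marginal of $\omega$ is $\sigma=P^\top/w$, whatever $\Lambda$ is. Let $\omega_1$ be the first marginal, let $\tau=2^{-q}I\otimes\sigma$, and let $\mathsf H$ denote the von Neumann entropy. The Araki--Lieb inequality $\mathsf H(\omega)\geqslant\mathsf H(\sigma)-\mathsf H(\omega_1)$~\cite{araki} bounds the relative entropy:
\[
D(\omega\|\tau)=q\ln2+\mathsf H(\sigma)-\mathsf H(\omega)\leqslant2q\ln2.
\]
Let $Q=\sum_m\xi_mQ_m$ and $\lambda>0$. The Gibbs variational principle gives, simultaneously for all $\Lambda$,
\[
\lambda\Tr[Q\omega]\leqslant2q\ln2+\ln\Tr e^{\ln\tau+\lambda Q}.
\]
Lieb's concavity theorem implies $\E\Tr e^{C+X}\leqslant\Tr e^{C+\ln\E e^X}$ for fixed Hermitian $C$ and random Hermitian $X$~\cite[Corollary 3.3]{tropp}. Apply this to one sign at a time, and use $\ln\cosh x\leqslant x^2/2$. We obtain
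\[
\E\Tr e^{\ln\tau+\lambda Q}\leqslant\Tr\exp\Big(\ln\tau+\frac{\lambda^2}2\sum_mQ_m^2\Big)\leqslant e^{\lambda^2/2}.
\]
By concavity of the logarithm, $\E\sup_\Lambda\Tr[Q\omega]\leqslant(2q\ln2)/\lambda+\lambda/2$. The minimum over $\lambda$ is $2\sqrt{q\ln2}$. Multiplying by $w$ and using Eq.~\eqref{eq:choi} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maurey}]
First let $M=1$, and write $x=x_1$ and $c=\E\sup(g+\xi x)$. For any indices $i,j$, put $\alpha=g(i)+x(i)-c$ and $\beta=g(j)-x(j)-c$. It suffices to show that
\[
e^{\alpha-x(i)^2}+e^{\beta-x(j)^2}\leqslant2.
\]
The definition of $c$ gives $\alpha+\beta\leqslant0$ and $c\geqslant\sup g$. In particular, $\alpha\leqslant x(i)$ and $\beta\leqslant-x(j)$. The claim is clear if $\alpha,\beta\leqslant0$, so by symmetry assume $\alpha>0$. The left side is then at most
\[
e^{\alpha-\alpha^2}+e^{-\alpha}=2e^{-\alpha^2/2}\cosh(\alpha-\alpha^2/2).
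\]
For $\alpha\leqslant1$, this is at most $2e^{-\alpha^2/2}\cosh\alpha\leqslant2$. For $\alpha>1$, both exponentials on the left are below one.

For general $M$, condition on $\xi_M$ and apply induction to $\xi'=(\xi_1,\dots,\xi_{M-1})$. This gives the upper bound
\[
\E_{\xi_M}\exp\E_{\xi'}\sup\Big[g+\sum_{m<M}\xi_mx_m+\xi_Mx_M-x_M^2\Big].
\]
Write $\E_{\xi'}\sup$ as a supremum over all maps $\iota$ from sign vectors $\xi'$ to indices. Let $\hat g(\iota)$ and $\hat x(\iota)$ be the averages over $\xi'$ of $g+\sum_{m<M}\xi_mx_m$ and of $x_M$, evaluated at $\iota(\xi')$. By convexity of the square, the exponent is at most $\sup_\iota[\hat g+\xi_M\hat x-\hat x^2]$. The case $M=1$ now gives the bound $\exp\E_{\xi_M}\sup_\iota[\hat g+\xi_M\hat x]$, which is the required right side.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:f}]
Concavity gives $\E f\leqslant\Tr\sqrt{M\bar\rho}=\sqrt{Mr}$. Let $A=\sum_m\rho^{(m)}$, and work on its support. If $0\leqslant C\leqslant A$, then $C^{1/2}\leqslant A^{1/2}$. Hence $C^{1/4}A^{-1/2}C^{1/4}\leqslant I$, and so $\Tr[A^{-1/2}C]\leqslant\Tr\sqrt C$.

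Put $f_m=\Tr(A-\rho^{(m)})^{1/2}$. Taking first $C=A-\rho^{(m)}$ and then $C=\rho^{(m)}$ gives
\[
0\leqslant f-f_m\leqslant\Tr[A^{-1/2}\rho^{(m)}]\leqslant1.
\]
The traces in this display sum to $f$. Thus $f$ is self-bounding, and the second claim follows.
\end{proof}

\section{Proofs of optimality}\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(a) and (b)]
Choose a Boolean cube $\Omega$ with $K<|\Omega|\leqslant2K$, and distinct nonconstant parity functions $\chi_1,\dots,\chi_K:\Omega\to\{\pm1\}$. These functions are orthogonal and have mean zero. Take $n=q$ and the identity circuit. Since $3K\leqslant2^q$, we can label distinct basis states by $j\in\{1,\dots,K\}$ and by $\omega\in\Omega$. Define
\[
H_k=\ket k\bra k-\sum_{j\ne k}\ket j\bra j+\sum_\omega\chi_k(\omega)\ket\omega\bra\omega.
\]
For $0\leqslant s\leqslant1/2$, a feature of class $k$ is
\[
\sqrt\epsilon\,\ket k+\sum_\omega\zeta_\omega\sqrt{\frac{1-\epsilon+s\xi\chi_k(\omega)}{|\Omega|}}\,\ket\omega,
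\]
where $\xi$ and all $\zeta_\omega$ are independent uniform signs. This is a unit vector. Its mean state is $\rho_k=\epsilon\ket k\bra k+(1-\epsilon)I_\Omega/|\Omega|$, so all pairwise distances equal $\epsilon$. Its outputs are $h_k=\epsilon+s\xi$ and $h_j=-\epsilon$ for $j\ne k$, so its loss is exactly $B(2\epsilon+s\xi)$. Taking $s=0$ proves (a).

For (b), let $u_0=u(2\epsilon)\geqslant1/(1+\sqrt e)>e/8$. For $z\leqslant1$ we have $B''(z)\leqslant e/K<8u_0/K$. Let $\bar\xi$ be the mean of the $M$ signs $\xi$. For $s>0$, Taylor's theorem gives
\[
\LS<B(2\epsilon)-u_0(s\bar\xi-4s^2/K).
\]
By convexity, $B(2\epsilon)-u_0t\leqslant B(2\epsilon+t)$. Hence $\LS<B(2\epsilon+t)$ whenever $\bar\xi\geqslant\delta:=t/s+4s/K$. The choice $s=\frac12\min\{1,\sqrt{Kt}\}$ gives $\delta\leqslant4\max\{t,\sqrt{t/K}\}<1$. By Cram\'er's theorem,
\[
-\lim_{M\to\infty}\frac1M\ln\Pr[\bar\xi\geqslant\delta]=\frac{1+\delta}2\ln(1+\delta)+\frac{1-\delta}2\ln(1-\delta)\leqslant\delta^2.\qedhere
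\]
\end{proof}

The next two constructions store the labels seen at each input approximately, in the manner of a Bloom filter~\cite{bloom}. Both partition the classes into $J$ nonempty groups of size at most $\lceil K/J\rceil$, where $2\leqslant J\leqslant K$. Each group then has at most $2M/J$ training samples. Also, since $\lceil K/J\rceil-1\leqslant(K-1)/J$, each class shares its group with at most half of the other classes.

\begin{proof}[Proof of Theorem~\ref{thm:opt}(c)]
Take $J=\min\{K,q-1\}\geqslant\max\{2,\kappa/2\}$. Assign a distinct $q$-qubit basis state $\ket A$ to each set $A$ of classes that is a singleton or a union of groups, including $\emptyset$. There are at most $K+2^J\leqslant2^q$ such sets. Let $H_k$ be diagonal, with entry $+1$ on those $\ket A$ for which $k\in A$, and $-1$ elsewhere. If $\epsilon=0$, the singletons are not needed, and we may take $J=\kappa$ for any $q\geqslant2$.

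Set
\[
p=\tfrac1{64}\min\{1,\sqrt{\kappa r_0/M}\},\qquad L=\lceil128Mp/J\rceil.
\]
The input consists of the $q$ measured qubits and an index register with basis states including $\ket0,\dots,\ket L$. With probability $1-p$, a feature of class $k$ is \emph{common} and equals
\[
\big(\sqrt{1-\epsilon}\,\ket\emptyset\pm\sqrt\epsilon\,\ket{\{k\}}\big)\otimes\ket0,
\]
with a uniform sign. Otherwise it is \emph{rare} and equals $\ket\emptyset\otimes\ket i$, with $i$ uniform in $\{1,\dots,L\}$.

The pairwise distances are $(1-p)\epsilon$. The state $\bar\rho$ is diagonal, and $pL\leqslant256Mp^2/\kappa+p\leqslant r_0/16+1/64$. Hence
\[
\sqrt r\leqslant1+\sqrt{\epsilon K}+\sqrt{pL}\leqslant\tfrac98+\sqrt{\epsilon K}+\tfrac14\sqrt{r_0}\leqslant\sqrt{r_0}.
\]
The last step uses $(\frac98+\sqrt{\epsilon K})^2\leqslant\frac{145}{64}(1+\epsilon K)\leqslant\frac9{16}r_0$.

Given $S$, let $A_i$ be the union of the groups that have a sample with index $i$. The trained circuit swaps $\ket\emptyset$ and $\ket{A_i}$, controlled on the index being $i\geqslant1$. A common sample of class $k$ is left unchanged. It has $h_k=2\epsilon-1$ and $h_j=-1$ for $j\ne k$, so its loss is $B(2\epsilon)$.

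Now condition on a given sample of class $k$ being rare with index $i$. Then $h_k=1$, and $h_j=\pm1$ according to whether $j\in A_i$. Each group not containing $k$ lies in $A_i$ with probability at most $2Mp/(JL)\leqslant1/64$. Therefore
\[
\E\,\frac1{K-1}\sum_{j\ne k}e^{h_j-h_k}\leqslant e^{-2}+(1-e^{-2})\Big(\frac12+\frac1{64}\Big)<e^{-0.54}.
\]
By concavity of the logarithm, the conditional expected loss is at most $B(0.54)$. Since $2\epsilon\leqslant1/2$, we have $B(2\epsilon)-B(0.54)\geqslant0.04/(1+e^{0.54})>1/70$. Thus
\[
\E\LS^*\leqslant B(2\epsilon)-p/70\leqslant B(2\epsilon+p/70).
\]
The claim follows because $64\cdot70<5000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Since $M\geqslant K\geqslant\kappa$, we have $n\geqslant10$. Let every class be uniform on the first $L=2^{n-8}$ basis states. Use $J=\kappa$ groups, and put $H_k=Z_{g(k)}$, where $g(k)$ is the group of class $k$. Group $g$ has $N_g\leqslant L/2$ samples. It therefore misses a given basis state with probability $\pi_g=(1-1/L)^{N_g}\geqslant1/2$.

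For each $i\leqslant L$, construct a string $c(i)\in\{0,1\}^n$ using independent coins. For $g\leqslant\kappa$, set $c_g(i)=0$ if group $g$ has a sample at $i$. Otherwise set $c_g(i)=1$ with probability $1/(2\pi_g)$. For $g>\kappa$, use a fair coin. Each bit is then uniform, and different positions $g$ are independent. For $i\ne i'$ and $g\leqslant\kappa$,
\[
\Pr[c_g(i)=c_g(i')]=2\Pr[c_g(i)=c_g(i')=1]=\frac{(1-2/L)^{N_g}}{2\pi_g^2}\leqslant\frac12.
\]
Call $i$ \emph{good} if no other index has the same string. Choose a permutation $U$ of the basis with $U\ket i=\ket{c(i)}$ for all good $i$.

Condition on a given sample of class $k$ being $\ket i$. This affects only position $g(k)$, so $i$ fails to be good with probability at most $L\,2^{-(n-1)}=1/128$. On the state $\ket{c(i)}$, the output $h_j$ is $1$ when $g(j)=g(k)$, and is a uniform sign otherwise. In all cases $e^{h_j-h_k}\leqslant e^2$. Hence the outputs of $U$ satisfy
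\[
\E\,\frac1{K-1}\sum_{j\ne k}e^{h_j-h_k}\leqslant\frac12+\frac{1+e^{-2}}4+\frac{e^2}{128}<0.85.
\]
It follows that $\E\min_U\LS\leqslant\ln[1+0.85(K-1)]$. The loss of each sample lies in $[B(2),B(-2)]$, an interval of length at most $4$. So $\min_U\LS$ changes by at most $4/M$ when one sample changes. Finally,
\[
\ln\frac{1+0.9(K-1)}{1+0.85(K-1)}\geqslant\ln\frac{1.9}{1.85}>\frac1{40},
\]
and bounded differences with $t=1/40$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:binary}}\label{app:binary}

\begin{proof}
\emph{Upper bound.} Clearly $\Gamma\leqslant\ln2$, and Theorem~\ref{thm:main}(b) gives $\Gamma\leqslant18\sqrt{2\cdot2^n/M}$. For the third bound, take $\gamma=2\epsilon$ in Appendix~\ref{app:main}, where now $b=1/32$. Equations~\eqref{eq:mean} and~\eqref{eq:curv} give $B(2\epsilon)-\LS^*\leqslant u(\gamma)W/M$. Equation~\eqref{eq:sym} and contraction give
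\[
\E W\leqslant\E\sup_\Lambda\sum_m\big(\tfrac94\xi_mY_m-bY_m^2\big).
\]
We have $Y_m=\Tr[(\Lambda^\dagger(A_{y_m})-\gamma I)\rho^{(m)}]$. So, for fixed $S$, the vectors $(Y_m)_m$ lie in a subspace of $\mathbb R^M$ of dimension at most $2\cdot4^n$. Let $\Pi$ be the orthogonal projection onto it. Completing the square bounds the supremum by $\frac{81}{64b}\|\Pi\xi\|_2^2$, whose mean is at most $81\cdot4^n$. Hence $\Gamma\leqslant81\cdot4^n/M$.

\emph{Lower bound.} Let $d=\min\{2^n-2,M\}\geqslant2$ and $\eta=\sqrt{d/M}\leqslant1$. A feature of class $k\in\{1,2\}$ is $\sqrt\epsilon\,\ket k+\sqrt{1-\epsilon}\,\phi$, where $\phi$ has independent uniform entries $\pm d^{-1/2}$ on $d$ other coordinates. Then $T(\rho_1,\rho_2)=\epsilon$. If $\epsilon=0$, the states $\ket1,\ket2$ can be omitted, and the same proof works with $d=\min\{2^n,M\}$.

Let $s_m=1$ for class $1$ and $s_m=-1$ for class $2$. On $\mathbb R^d$, write $\tr=d^{-1}\Tr$ and define
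\[
X_m=\phi_m\phi_m^\top-I/d,\qquad G=\eta\sum_ms_mX_m.
\]
The $X_m$ are independent and centered. They satisfy $\|X_m\|_\infty\leqslant1$, $\|X_m\|_1\leqslant2$ and $\E X_m^2=(d^{-1}-d^{-2})I$. Expanding the powers of $G$, and using $\tr(XYXY)\leqslant\tr(X^2Y^2)$ for symmetric $X,Y$, gives
\[
\tfrac12\leqslant\E\tr G^2\leqslant1,\qquad\E\tr G^4\leqslant\eta^4\Big(\frac Md+\frac{3M^2}{d^2}\Big)\leqslant4.
\]

Let $\varphi(x)=x/(1+x^2)=\frac12[(x-\mathrm i)^{-1}+(x+\mathrm i)^{-1}]$. Then $|\varphi|\leqslant1/2$, and the resolvent identity gives $\|\varphi(C)-\varphi(C')\|_\infty\leqslant\|C-C'\|_\infty$ for symmetric $C,C'$. Put
\[
O=\varphi(G)-[\tr\varphi(G)]I,\qquad w_m=s_m\phi_m^\top O\phi_m=s_m\Tr[X_m\varphi(G)].
\]
Then $\|O\|_\infty\leqslant1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:w1}
\E\,\frac1M\sum_mw_m=\eta\,\E\tr\frac{G^2}{I+G^2}\geqslant\eta\,\frac{(\E\tr G^2)^2}{\E\tr(G^2+G^4)}\geqslant\frac\eta{20}.
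\end{equation}
The matrix $C_m=\varphi(G-\eta s_mX_m)$ is independent of $X_m$, and $|w_m|\leqslant|\Tr[X_mC_m]|+2\eta$. Conditionally on $C_m$, the second moment of $\Tr[X_mC_m]$ is $2d^{-2}\sum_{i\ne j}(C_m)_{ij}^2\leqslant1/(2d)$. Therefore
\begin{equation}\label{eq:w2}
\E w_m^2\leqslant1/d+8\eta^2.
\end{equation}

Let $v=\min\{1,d\eta\}/150$ and
\[
H=\ket1\bra1-\ket2\bra2+\frac{v}{2(1-\epsilon)}O,
\]
so that $\|H\|_\infty\leqslant1$. Let $\Lambda$ perform the measurement $\{(I\pm H)/2\}$ and record its outcome in one qubit. This can be done by a unitary with one ancilla. With $H_1=-H_2=Z$, the loss of sample $m$ is exactly $B(2\epsilon+vw_m)$. Since $u(2\epsilon)>1/3$ and $B''\leqslant1/4$, Eqs.~\eqref{eq:w1} and~\eqref{eq:w2} yield
\[
B(2\epsilon)-\E\LS^*\geqslant\frac{v\eta}{60}-v^2\Big(\frac1{8d}+\eta^2\Big)\geqslant\frac{v\eta}{120}=\frac1{18000}\min\Big\{\sqrt{\frac dM},\frac{d^2}M\Big\}.
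\]
Either $d=M$ or $d\geqslant2^{n-1}$. In both cases the last minimum is at least $\psi/4$, so $\Gamma\geqslant10^{-5}\psi$.
\end{proof}

\end{document}
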